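# BEYOND ONE REPRESENTATIVE: THE EXACT COST OF STABLE RESCALING CANONICALIZATION FOR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Canonicalization makes a graph neural network (GNN) equivariant to positive rescalings of a linear program (LP) by replacing the input with a representative of its orbit. Recent work shows that one representative always suffices, but that it cannot vary continuously at an LP with a nontrivial stabilizer. We determine the cost of a weak form of continuity on all remaining LPs. Call a set-valued canonicalization *stable* if, along every convergent sequence of LPs, some representative is reached by a bounded rescaling. For LPs with $m$ inequalities and $n$ nonnegative variables, the least number of representatives of a stable canonicalization is exactly $\binom{m+n}{n}-1$. For any other pattern of zeros and bounds, it is the normalized volume of a root polytope.

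On well-posed LPs with nonzero optimal value, the number falls to at most $\binom{2p}{p}$, where $p$ is the smaller of the numbers of equalities and free variables. This is exact when all finite coefficients may vary and some variable has a finite bound. In inequality form, one representative therefore suffices. That gain disappears entirely if the rescaling ignores signs, and admitting optimal value zero restores an exponential lower bound. Finally, instability can cost accuracy: near every LP with zero lower bounds, the recently proposed energy-based models, with exact energy minimization and Lipschitz activations, fail to separate minimization from maximization.

## 1 INTRODUCTION

The units in which an LP is written do not affect the problem it describes, so a learned solver should respect changes of units. Anonymous (2026) showed that standard LP-GNNs cannot do so without ignoring essential coefficients. Their remedy is to rescale the input to a canonical representative, apply the GNN, and undo the rescaling. This takes one backbone evaluation and preserves universality in the PAC sense.

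However, their canonicalization is only Borel measurable. Their Theorem E.5 excludes continuity outside a set $U^B_{\max}$, the LPs fixed by no nontrivial rescaling, and leaves open what is possible on that set. It contains every LP whose nonzero coefficients form a connected pattern, so it includes typical sparse inputs. We therefore ask: *How many representatives are needed if a small change in such an LP must not send all of its rescalings to infinity?*

The answer is exponential, and we find it exactly. For 20 inequalities and 20 variables it exceeds $10^{11}$. Our contributions are as follows.

▷ We show that the PAC guarantee of Anonymous (2026) cannot be made uniform for their two canonicalizations. On a compact family of one-variable LPs that the bare backbone solves exactly, every canonicalized GNN with Lipschitz activations has worst-case error at least $1/2$ (Section 4).

▷ We determine the least size of a stable canonicalization on $U^B_{\max}$ for every pattern of zeros and bounds. The lower bound assumes nothing about how representatives are computed, and the matching constructions are permutation-equivariant (Section 5).

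▷ We determine how far well-posedness helps. When the optimal value is nonzero, the cost is bounded in terms of the equalities and free variables alone (Section 6). If either kind is absent, we obtain a continuous equivariant model that is uniformly universal on compact sets of uniquely solvable LPs (Section 7).

Table 1: Least size of a stable canonicalization. All domains consist of LPs with trivial stabilizer and are assumed nonempty. Formats are defined in Section 3.

| Further restriction on the LPs | Format | Rescalings | Least size |
|---|---|---|---|
| None | Any | Arbitrary | $\mathrm{Vol}(\Pi_E)$ |
| None | Inequality | Arbitrary | $\binom{m+n}{n}-1$ |
| Well posed | Inequality, $m=3r+2$, $n=2r+2$ | Arbitrary | $\ge 2^r$ |
| Well posed, nonzero value | Inequality | Sign-blind | $\binom{m+n}{n}-1$ |
| Well posed, nonzero value | Inequality | Arbitrary | $1$ |
| Well posed, nonzero value | Full, some finite bound | Arbitrary | $\binom{2p}{p}$ |

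## 2 RELATED WORK

**Learning to optimize.** Chen et al. (2023) proved that GNNs approximate LP solutions on finite datasets and in measure. The closest work to ours is Anonymous (2026), whose setting we adopt. Its continuity obstructions, and its examples requiring infinite frames, arise from nontrivial stabilizers. Ours hold where the action is free.

**Geometric deep learning.** Ma et al. (2024) relate canonicalizations to frames. For compact groups, Dym et al. (2024) prove obstructions to continuous canonicalization and to small unweighted frames. They recover continuity with weighted frames, for whose size they prove a linear lower bound in the permutation case. Shumaylov et al. (2025) study noncompact groups. Our stability condition is automatic for compact groups, so it captures a different obstruction, which weighting does not remove. Adaptive canonicalization (Lin & Levie, 2026) obtains continuous models without a continuous selector; our lower bounds concern the selector.

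**Quotients and polytopes.** Torus quotients can be non-Hausdorff, and different norm-minimization problems select different Hausdorff parts (Kempf & Ness, 1979; Thaddeus, 1996). Lemma 5.3 is a variant of the $k$-times convergence studied by Archbold & an Huef (2006). The combinatorial counts we use are also known. Degree vectors index vertices of dual transportation polyhedra (Balinski & Russakoff, 1984) and simplices of triangulated root polytopes (Postnikov, 2009), and $\binom{2p}{p}$ is the maximal number of vertices of a $p$-dimensional polytrope (see Joswig & Kulas, 2010). Our contribution is to prove that these numbers are the exact cost of stable LP canonicalization, including under well-posedness. Theorem 6.3 adapts the LPs of Allamigeon et al. (2018).

**Numerical prescaling.** Equilibration (Sinkhorn, 1967; Ruiz, 2001) uses only coefficient magnitudes. Berthold & Hendel (2021) learn to choose between scaling rules. Theorem 6.2 gives the size that a list of invariant magnitude-based rules must have for stability.

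## 3 PRELIMINARIES

We consider LPs $X=(c,A,b,C,d,l,u)$ of the form
$$\min_{x\in\mathbb R^n} c^\top x\quad\text{s.t.}\quad Ax\le b,\quad Cx=d,\quad l\le x\le u,$$
with $m$ inequalities and $k$ equalities. A rescaling consists of $\alpha>0$ and positive diagonal matrices $R_\le,R_=,B$. It maps $X$ to
$$(\alpha Bc,\ R_\le AB,\ R_\le b,\ R_=CB,\ R_=d,\ B^{-1}l,\ B^{-1}u).$$

**Formats.** A *format* specifies $m,k,n$ and a set $E$ of coefficients that range over $\mathbb R$. Every other coefficient is frozen at zero or is an infinite bound. We identify the LPs of a format with $\mathbb R^E$.

- A format is *full* if only infinite bounds are frozen.
- It is *bound-free* if every bound is zero or infinite.
- The *inequality format* is $\min\{c^\top x: Ax\le b,\ x\ge0\}$, with $m,n\ge1$ and all entries of $c,A,b$ varying.

A variable is *free* if both its bounds are infinite. We write $n_f$ for the number of free variables and put $p=\min(k,n_f)$. Permutation equivariance refers to the row and variable permutations that preserve the format.

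**The coefficient digraph.** Take a root $0$, an objective vertex $o$, and a vertex for each row and each variable. Encode a rescaling by the vector $z$ with
$$z_0=0,\qquad z_o=\log\alpha,\qquad z_i=\log R_{ii}\ \text{ for rows},\qquad z_j=-\log B_{jj}\ \text{ for variables}.$$
Regard $A_{ij}$ and $C_{ij}$ as arcs $j\to i$, $c_j$ as $j\to o$, $b_i$ and $d_i$ as $0\to i$, and $l_j,u_j$ as $0\to j$. For an arc $e:v\to v'$, let $w_e=\mathbf 1_{v'}-\mathbf 1_v$. The action becomes
$$(z\cdot X)_e=e^{\langle w_e,z\rangle}X_e. \tag{1}$$
Connectivity and spanning trees always ignore arc directions. Let $\mathcal U\subseteq\mathbb R^E$ consist of the LPs whose nonzero coefficients contain a spanning tree. These are the LPs with trivial stabilizer, so $\mathcal U$ is $U^B_{\max}$ within the format.

**Well-posed LPs.** An LP is *well posed* if $C$ has full row rank, some feasible point satisfies all inequalities and bounds strictly, and the optimal set is nonempty and bounded. Let $\mathcal W$ be the well-posed LPs in $\mathcal U$. Let $\mathcal W^*\subseteq\mathcal W$ be those with optimal value $\mathrm{val}(X)\ne0$.

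We use the following classical facts (Robinson, 1977). If $X$ is well posed and $X_t\to X$, then $X_t$ is eventually well posed, $\mathrm{val}(X_t)\to\mathrm{val}(X)$, and optimal solutions of $X_t$ approach the optimal set of $X$. Hence $\mathcal W^*\subseteq\mathcal W\subseteq\mathcal U$ are open. They are also rescaling-invariant.

**LP-GNNs.** We use the message-passing networks of Chen et al. (2023). Costs, bounds, right-hand sides and row types are node features, with infinite bounds marked by flags. Messages are multiplied by the entries of $\bar A=(A^\top,C^\top)^\top$ and summed. All encoding, message, update and readout maps are multilayer perceptrons.

## 4 DOES CANONICALIZATION PRESERVE UNIFORM APPROXIMATION?

Anonymous (2026) propose two canonicalizations, FullB and $\beta$. Both minimize an energy containing the squared logarithm of every finite nonzero coefficient. A negligible coefficient can therefore dominate the choice of scale. Write $X^-$ for $X$ with $c$ replaced by $-c$.

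**Theorem 4.1.** *Fix positive weights in the energy of Anonymous (2026), and let $X$ be any LP with $l=0$. There are LPs $X_t\to X$, differing from $X$ only in $l$, such that*
$$\|F(X_t)-F(X_t^-)\|\longrightarrow0$$
*for every FullB- or $\beta$-canonicalized LP-GNN $F$ with Lipschitz activations and exact energy minimization.*

For example, consider the compact family
$$\min\ cx\quad\text{s.t.}\quad -x\le-1,\quad x\le2,\quad x\ge l,\qquad c\in\{-1,1\},\ l\in[0,\tfrac12]. \tag{2}$$
The bound $x\ge l$ is redundant, and a bare LP-GNN computes the solution $(3-c)/2$ exactly. The two signs of $c$ give solutions at distance one. Every model in Theorem 4.1 therefore has supremum error at least $1/2$, which is the error of the constant prediction $3/2$. The proof is in Appendix A.

## 5 STABLE CANONICALIZATION: COUNTING THE REPRESENTATIVES

The failure above comes from a rescaling that diverges while the LP converges. We ask only that one representative avoid this behavior.

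**Definition 5.1.** *Let $\mathcal D\subseteq\mathcal U$ be open and invariant. A* canonicalization *on $\mathcal D$ assigns to each $X$ a nonempty finite subset $\mathcal C(X)$ of its orbit, depending only on the orbit. Its* size *is $\sup_X|\mathcal C(X)|$, and its* frame *is $\mathcal F(X)=\{z:z\cdot X\in\mathcal C(X)\}$. It is* stable *if, whenever $X_t\to X$ in $\mathcal D$, there is a bounded sequence $z_t\in\mathcal F(X_t)$. It is* sign-blind *if $\mathcal F(X)$ depends only on the absolute values of the coefficients.*

Note that $\mathcal F(z\cdot X)=\mathcal F(X)-z$. Let $\kappa(\mathcal D)$ be the least size of a stable canonicalization, and $\kappa_{\rm abs}(\mathcal D)$ the least size of a stable sign-blind one.

Continuity implies stability. If $X_t\to X$ and $z_t\cdot X_t\to z\cdot X$, taking logarithms on a spanning tree in the support of $X$ gives $z_t\to z$. Thus every lower semicontinuous canonicalization is stable. So is a list of single-valued canonicalizations of which at least one is continuous at each point.

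Most of our upper bounds give more. An *atlas* is a finite cover of $\mathcal D$ by invariant open sets $\mathcal D_\delta$, with continuous maps $z_\delta$ on $\mathcal D_\delta$, called *charts*, such that $z_\delta(z\cdot X)=z_\delta(X)-z$. It defines a stable frame $\mathcal F(X)=\{z_\delta(X):X\in\mathcal D_\delta\}$.

Let $\Pi_E=\mathrm{conv}(\{0\}\cup\{w_e:e\in E\})$. It lies in the hyperplane of coordinate sum zero. By unimodularity, all simplices $\mathrm{conv}(\{0\}\cup\{w_e:e\in T\})$ of spanning trees $T$ have equal volume there. We normalize this volume to one.

**Theorem 5.2.** *For every format with $\mathcal U\neq\emptyset$,*
$$\kappa(\mathcal U)=\kappa_{\rm abs}(\mathcal U)=\mathrm{Vol}(\Pi_E),$$
*and a permutation-equivariant canonicalization attains this size. For a bound-free format, it equals the number of in-degree vectors of spanning trees of the coefficient digraph, and an atlas of real-analytic charts attains it. If the format is bound-free and all entries of $c,A,b,C,d$ vary, then*
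$$\kappa(\mathcal U)=\binom{m+k+n}{n}-1.$$

To see the obstruction, compare the following LPs over $x\ge0$:
$$\min\{x_1+x_2:\ x_1+\varepsilon x_2\le1\},\qquad \min\{\varepsilon x_1+x_2:\ x_1+x_2\le1\}.$$
They lie in one orbit, and both converge in $\mathcal U$ as $\varepsilon\to0$. The rescaling between them diverges, so they need different representatives. All our lower bounds follow this pattern.

**Lemma 5.3.** *Let $z_1,\dots,z_K$ be distinct rescalings. Suppose that $X(t)$, $t\in\mathbb N$, are LPs for which each sequence $(tz_i)\cdot X(t)$ has a limit in $\mathcal D$. Then $\kappa(\mathcal D)\ge K$. If each limit lies in $\mathcal D$ after some change of signs, then $\kappa_{\rm abs}(\mathcal D)\ge K$.*

*Proof.* Since $\mathcal D$ is open and invariant, $X(t)\in\mathcal D$ for large $t$. Stability along the $i$th sequence gives a point $tz_i+O(1)$ in $\mathcal F(X(t))$. These $K$ points are eventually distinct. For the second claim, apply the $i$th change of signs to the whole $i$th sequence. The resulting signed versions of $X(t)$ have a common frame. □

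**Randomization does not help.** Suppose the frame is replaced by a probability measure on rescalings with the same transformation law. The balls of radius $\sqrt t$ about the points $tz_i$ are eventually disjoint, so one has mass at most $1/K$ along a subsequence. Along the corresponding convergent sequence of LPs, every bounded set of rescalings eventually has probability at most $1/K$.

The charts in Theorem 5.2 are ordinary equilibrations with different target row norms. Lemma B.1 also gives an analytic chart around every point of $\mathcal U$ in every format. Thus Theorem E.5 of Anonymous (2026) is locally sharp within each format, and the whole cost comes from combining local choices. Proofs are in Appendix B.

## 6 WELL-POSED PROGRAMS: WHEN ONE REPRESENTATIVE SUFFICES

The set $\mathcal U$ includes infeasible and unbounded LPs. Restricting to $\mathcal W^*$ changes the answer: it no longer grows with the number of inequalities or of variables having a finite bound.

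**Theorem 6.1.** *In every format, $\mathcal W^*$ has an atlas of at most $\binom{2p}{p}$ charts whose canonicalization is permutation-equivariant. If the format is full, $n_f<n$ and $\mathcal W^*\ne\emptyset$, then*
$$\kappa(\mathcal W^*)=\binom{2p}{p}.$$

For such full formats, a continuous single-valued canonicalization of $\mathcal W^*$ exists exactly when equalities and free variables do not both occur.

The optimal value and the analytic center of a sublevel set fix the scales of the objective, the inequalities and the non-free variables. The inverse of the KKT matrix then ties all remaining scales to only $p$ of them. This reduces the problem to a complete digraph on $p+1$ vertices.

This construction solves the LP, so it is an existence result and not a cheap preprocessor. The energies of Anonymous (2026) are sign-blind, and for sign-blind methods the restriction to $\mathcal W^*$ saves nothing.

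**Theorem 6.2.** *In the inequality format, $\kappa(\mathcal W^*)=1$, whereas $\kappa_{\rm abs}(\mathcal W^*)=\binom{m+n}{n}-1$.*

The assumption on the optimal value cannot be dropped either.

**Theorem 6.3.** *For $r\ge1$, the inequality format with $m=3r+2$ and $n=2r+2$ satisfies $\kappa(\mathcal W)\ge2^r$.*

With Theorem 5.2, this gives $\kappa(\mathcal W)=2^{\Theta(n)}$ for these formats. All three theorems are proved in Appendix C.

## 7 A CONTINUOUS CANONICALIZATION RESTORES UNIFORM UNIVERSALITY

When $p=0$, Theorem 6.1 gives one chart $z(X)$ on all of $\mathcal W^*$. Let $B(X)$ be its variable rescaling. For a backbone $f$, define $F_f(X)=B(X)f(z(X)\cdot X)$.

**Theorem 7.1.** *Suppose $p=0$. For every ReLU LP-GNN $f$, the model $F_f$ is continuous on $\mathcal W^*$ and equivariant to permutations and rescalings. Let $\mathcal S\subseteq\mathcal W^*$ be a compact set of LPs with unique solutions $x^*(X)$. For every $\varepsilon>0$, some ReLU LP-GNN $f$ satisfies*
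$$\sup_{X\in\mathcal S}\|F_f(X)-x^*(X)\|<\varepsilon.$$

The family (2) meets these hypotheses. Its failure in Section 4 is therefore caused by the choice of representative, and not by exact equivariance. The proof is in Appendix D.

## 8 CONCLUSION

One representative gives rescaling equivariance. Keeping even one rescaling bounded near every LP with trivial stabilizer takes exactly $\mathrm{Vol}(\Pi_E)$ representatives. On well-posed LPs with nonzero value, $\binom{2p}{p}$ suffice, but sign-blind methods gain nothing from this restriction in the inequality format.

These lower bounds concern stable canonicalizations. They do not show that every unstable model predicts badly, which we proved only for the two constructions in Theorem 4.1. The exact value of $\kappa(\mathcal W)$ remains open.

## A THE DEGENERACY OF THE ENERGY-BASED MODELS

*Proof of Theorem 4.1.* Assume $c\ne0$, since otherwise the claim is trivial. Put $\bar b=(b^\top,d^\top)^\top$, $\alpha=e^a$, $R_{ii}=e^{r_i}$ and $B_{jj}=e^{\eta_j}$. The FullB energy (Anonymous, 2026, Section 6) has the form
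$$\begin{aligned}\mathcal E={}&\sum_{i,j}\varphi(\log|\bar A_{ij}|+r_i+\eta_j)-\sum_i\tau_ir_i-\sum_j\tau'_j\eta_j+\omega_c\sum_j(\log|c_j|+a+\eta_j)^2\\&+\omega_b\sum_i(\log|\bar b_i|+r_i)^2+\omega_u\sum_j(\log|u_j|-\eta_j)^2+\omega_l\sum_j(\log|l_j|-\eta_j)^2,\end{aligned}$$
where $\varphi(y)=\omega e^{2y}+\omega'y^2$. Sums with logarithms run over finite nonzero entries. Each weight $\omega$ is positive and depends only on the support of its own block. The numbers $\tau_i,\tau'_j$ depend only on the support of $\bar A$, and vanish on empty rows and columns. The $\beta$ energy is the restriction to constant vectors $\eta$.

Let $\mathcal E_0$ be $\mathcal E$ without the last sum. For $t\ge0$, fix $\eta=-t\mathbf 1$ and minimize $\mathcal E_0$ over $a$ and $r$. We will choose $l$ so that this point minimizes $\mathcal E$.

The optimal $a-t$ is independent of $t$, and hence so is the rescaled objective. For an empty row, $r_i$ occurs in at most one square, so a minimizer exists. For a nonempty row, $\rho_i=r_i-t$ solves
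$$\sum_j\varphi'(\log|\bar A_{ij}|+\rho_i)-\tau_i+2\omega_b(\log|\bar b_i|+\rho_i+t)=0,$$
with the last term absent if $\bar b_i=0$. The left side increases from $-\infty$ to $+\infty$ in $\rho_i$, and is nondecreasing in $t$. Thus $\rho_i$ exists and is nonincreasing in $t$. All arguments of $\varphi$ are therefore bounded above, and the rescaled matrix is bounded.

Let $q_j(t)=\partial\mathcal E_0/\partial\eta_j$ at this point. It is bounded above: $\varphi'$ is increasing, the objective term is constant, and the upper-bound term, if present, equals $-2\omega_u(\log|u_j|+t)$. Let $\omega_l$ be the weight for $n$ nonzero lower bounds, and define $X_t$ by
$$l_j=\exp\big(-t+q_j(t)/(2\omega_l)\big).$$
Then $l_j=O(e^{-t})$, so $X_t\to X$. The derivative of the last sum in $\eta_j$ is $-q_j(t)$. Our point is thus stationary for the convex function $\mathcal E$, and minimizes both the FullB and the $\beta$ energy.

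Every minimizer has this $\eta$, because the last sum is strictly convex in $\eta$. The representative $Y_t$ is unique (Anonymous, 2026, Theorem E.7). Their rescaling mask is the identity, since all lower bounds are finite and nonzero (their Remark E.11). The energy ignores signs, so for a backbone $f$,
$$F(X_t)-F(X_t^-)=e^{-t}\big(f(Y_t)-f(Y_t^-)\big).$$
The edge weights of $Y_t$ are bounded, so each layer of $f$ is Lipschitz in the node states with a constant independent of $t$. The node features of $Y_t$ and $Y_t^-$ differ by a fixed vector. The displayed difference is therefore $O(e^{-t})$. □

## B THE EXACT SIZE ON LPS WITH TRIVIAL STABILIZER

### B.1 Two lemmas on digraphs

Here $E$ is the arc set of any connected loopless digraph on $N$ vertices, one of which is the root. Vectors $z$ with $z_0=0$ act on $\mathbb R^E$ by (1), and $\mathcal U$ is defined as before. Let $\Delta$ be the set of in-degree vectors of spanning trees. For a nonnegative integer vector $\delta$ with sum $N-1$, put
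$$\theta_\delta=\delta-(1-1/N)\mathbf 1.$$
Its coordinates sum to zero. This use of degree vectors follows the transportation and root polytope literature cited in Section 2.

**Lemma B.1.** *The set $\mathcal U$ has an atlas of $|\Delta|$ real-analytic, sign-blind charts. Automorphisms of the digraph that fix the root permute these charts.*

*Proof.* Let $T$ be a spanning tree with in-degree vector $\delta$, and write $\theta_\delta=\sum_{e\in T}\lambda_ew_e$. For $e\in T$, let $S$ be the component of $T-e$ containing the head of $e$. Exactly $|S|$ arcs of $T$ have their head in $S$. Summing coordinates over $S$ gives
$$\lambda_e=|S|-(1-1/N)|S|=|S|/N>0. \tag{3}$$

Let $\mathcal D_\delta$ consist of all $X$ whose support contains a spanning tree with in-degree vector $\delta$. These sets are open, invariant, and cover $\mathcal U$. Define
$$\mathcal E_\delta(z;X)=\tfrac12\sum_{e\in E}X_e^2e^{2\langle w_e,z\rangle}-\langle\theta_\delta,z\rangle.$$
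For $X\in\mathcal D_\delta$ and such a tree $T$, the numbers $y_e=\langle w_e,z\rangle$, $e\in T$, are linear coordinates for $z$. The Hessian is thus positive definite. Moreover,
$$\mathcal E_\delta(z;X)\ge\sum_{e\in T}\big(\tfrac12X_e^2e^{2y_e}-\lambda_ey_e\big),$$
which is coercive by (3). Hence there is a unique minimizer $z_\delta(X)$. It is analytic by the implicit function theorem, and it ignores signs.

As functions of $z$, the energies $\mathcal E_\delta(z;z'\cdot X)$ and $\mathcal E_\delta(z+z';X)$ differ by a constant. This gives $z_\delta(z'\cdot X)=z_\delta(X)-z'$. An automorphism simply permutes the vectors $\delta$. □

For the lower bounds, choose $h_e\in(1,2)$ linearly independent over $\mathbb Q$, and set
$$P_h=\{z:\ z_0=0,\ \langle w_e,z\rangle\le h_e\text{ for all }e\},\qquad X(t)_e=e^{-th_e}.$$
The polyhedron $P_h$ is nonempty and contains no line. Its tight arcs never contain an undirected cycle, since that would give a rational relation among the $h_e$. At a vertex $z$ they therefore form a spanning tree $T$, which we call a *tight tree*, and
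$$(tz)\cdot X(t)\longrightarrow\mathbf 1_T\in\mathcal U. \tag{4}$$
By Lemma 5.3, $\kappa(\mathcal U)$ is at least the number of vertices of $P_h$.

**Lemma B.2.** *If the digraph has no two consecutive arcs, then $P_h$ has at least $|\Delta|$ vertices. If it is the complete digraph, then $P_h$ has at least $\binom{2N-2}{N-1}$ vertices, and no tight tree has two consecutive arcs.*

*Proof.* In the complete digraph, tight arcs $v\to v'\to v''$ would give $z_{v''}-z_v>2$, which is impossible in $P_h$. So in both cases tight trees have no consecutive arcs.

In the first case take any $\delta\in\Delta$. Then $\langle\theta_\delta,\cdot\rangle$ is bounded above on $P_h$ by (3). In the second case $P_h$ is bounded, and we take any of the $\binom{2N-2}{N-1}$ nonnegative integer vectors $\delta$ with sum $N-1$.

Maximize $\langle\theta_\delta,\cdot\rangle$ at a vertex with tight tree $T$. Duality gives $\theta_\delta=\sum_{e\in T}\lambda_ew_e$ with $\lambda\ge0$. The tail $v$ of an arc $e\in T$ has no incoming arc in $T$, so $\lambda_e\le-(\theta_\delta)_v<1$. For every vertex $v$, it follows that
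$$\mathrm{indeg}_T(v)\ \ge\sum_{e\in T\text{ entering }v}\lambda_e\ \ge\ (\theta_\delta)_v\ >\ \delta_v-1.$$
Thus $\mathrm{indeg}_T\ge\delta$. Both vectors sum to $N-1$, so they are equal. Distinct $\delta$ therefore give distinct vertices. □

### B.2 Proof of Theorem 5.2

*Upper bound.* For $X\in\mathcal U$, let $\mathcal F(X)$ be the vertex set of
$$P(X)=\{z:\ z_0=0,\ \langle w_e,z\rangle\le-\log|X_e|\text{ whenever }X_e\ne0\}.$$
This polyhedron is nonempty because the coefficient digraph is acyclic. It contains no line because $X\in\mathcal U$. Since $P(z\cdot X)=P(X)-z$, we obtain a sign-blind, permutation-equivariant canonicalization.

The normal cones at the vertices have disjoint interiors. Each contains the simplex of a spanning tree, which lies in $\Pi_E$ and has volume one. Hence $|\mathcal F(X)|\le\mathrm{Vol}(\Pi_E)$.

For stability, let $X_t\to X$. Keep only the inequalities of $P(X_t)$ indexed by the support of $X$, and take a vertex $z_t$ of the resulting polyhedron. Each $z_t$ solves one of finitely many nonsingular systems with convergent right-hand sides, so $z_t$ is bounded. The omitted coefficients tend to zero, so $z_t$ eventually satisfies their inequalities too. It is then a vertex of $P(X_t)$.

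*Lower bound.* For a spanning tree $T$, let $z_T(h)$ solve $\langle w_e,z\rangle=h_e$ for $e\in T$. Choose $h$ so close to $\mathbf 1$ that $z_T(\mathbf 1)\notin P_{\mathbf 1}$ implies $z_T(h)\notin P_h$ for every $T$. If $T$ is a tight tree of $P_h$, the functional $z_T(\mathbf 1)$ is at most one on $\Pi_E$ and equals one on each $w_e$, $e\in T$. The intersection of $\Pi_E$ with $\mathrm{cone}\{w_e:e\in T\}$ is therefore exactly the simplex of $T$.

These cones are the normal cones at the vertices of $P_h$. They cover $\mathrm{cone}\{w_e:e\in E\}\supseteq\Pi_E$. So $P_h$ has at least $\mathrm{Vol}(\Pi_E)$ vertices, and (4) applies.

*Bound-free formats.* Every arc now goes from a *tail*, meaning the root or a variable, to a *head*, meaning a row or $o$. There are no consecutive arcs, so Lemmas B.1 and B.2 give $\kappa(\mathcal U)=|\Delta|$, attained by an analytic atlas.

Suppose all entries of $c,A,b,C,d$ vary, and put $M=m+k$. Each of the $n+1$ tails is joined to each of the $M+1$ heads, except that $0\to o$ is missing. An in-degree vector assigns positive integers with sum $M+n+1$ to the heads, with $\delta_o\le n$. There are $\binom{M+n}{n}-1$ such assignments, since exactly one positive assignment has $\delta_o=n+1$.

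All of them occur. Order the tails with the root first and the heads with $o$ last. Join successive heads $v$ to successive intervals of $\delta_v$ tails, each interval starting where the previous one ends. This gives a spanning tree, and it avoids $0\to o$ because $\delta_o\le n$. □

## C THE SIZE ON WELL-POSED PROGRAMS

### C.1 The upper bound in Theorem 6.1

**Step 1: The analytic center.** Let $X\in\mathcal W^*$. List its inequality rows, its finite bounds, and the cut $c^\top x\le\mathrm{val}(X)+|\mathrm{val}(X)|$ as $a_s^\top x\le\beta_s$. With $Cx=d$, they define a polytope, because the optimal set is bounded. Since $\mathrm{val}(X)\neq0$, moving an optimum slightly toward a strictly feasible point makes all these inequalities strict.

Let $\bar x$ be the analytic center (Sonnevend, 1986), which maximizes $\sum_s\log(\beta_s-a_s^\top x)$ subject to $Cx=d$. Put
$$\sigma_s=\beta_s-a_s^\top\bar x>0,\qquad H=\sum_s\frac{a_sa_s^\top}{\sigma_s^2},\qquad \begin{pmatrix}H&C^\top\\C&0\end{pmatrix}^{-1}=\begin{pmatrix}G&Q\\Q^\top&*\end{pmatrix}.$$
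The matrix $H$ is positive definite on $\ker C$, as the polytope contains no line. Thus $\bar x$ is unique, and the inverse exists because $C$ has full row rank. The implicit function theorem and continuity of $\mathrm{val}$ show that $\sigma,H,G,Q$ are continuous on $\mathcal W^*$. Block multiplication gives
$$GH+QC=I,\qquad CQ=I,\qquad CG=0. \tag{5}$$
In particular, $G=GHG$ is positive semidefinite.

A rescaling sends $\bar x$ to $B^{-1}\bar x$. It multiplies the slack of inequality row $i$ by $R_{ii}$, and the slack of a bound on $x_j$ by $B_{jj}^{-1}$. It sends
$$H\mapsto BHB,\qquad G\mapsto B^{-1}GB^{-1},\qquad Q\mapsto B^{-1}QR_=^{-1}.$$

**Step 2: An auxiliary digraph.** Take as vertices the root, the equality rows $i$ and the variables $j$. Assign the following numbers to arcs.

| Arc | Number |
|---|---|
| $j\to i$ | $\lvert C_{ij}\rvert$ |
| $i\to j$ | $\lvert Q_{ji}\rvert$ |
| $0\to i$ | $\lvert d_i\rvert$ |
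| $j\to0$ | $\sqrt{H_{jj}}$ |
| $0\to j$ | $\sqrt{G_{jj}}$ plus the slacks of the finite bounds on $x_j$ |

These numbers are continuous, nonnegative, and transform by (1). Consider the arcs on which they are positive.

This digraph is connected. Indeed, merge $o$ and all inequality rows into the root in the support of $X$. A nonzero $c_j$, a nonzero $A_{ij}$, or a finite bound on $x_j$ each implies $H_{jj}>0$. So every adjacency of the merged graph is present.

By (5), each variable satisfies $(GH)_{jj}+\sum_iQ_{ji}C_{ij}=1$. If $(GH)_{jj}\ne0$, positive semidefiniteness gives $G_{jj},H_{jj}>0$. Hence each variable lies on a directed two-cycle with the root or with an equality row. A non-free variable always lies on one with the root. Finally, $CQ=I$ puts each equality row on a two-cycle with a variable.

Let $S$ consist of the root and the equality rows if $k\le n_f$, and of the root and the free variables otherwise. Then $|S|=p+1$, and **$S$ meets every strongly connected component**.

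**Step 3: Reduction to $S$.** Let $\Gamma_{v'v}$ be the number on $v\to v'$, or zero if none was assigned. Put $\widehat\Gamma=(I+\Gamma)^{k+n}$. Its entries also transform by (1), and $\widehat\Gamma_{v'v}>0$ exactly when $v'$ is reachable from $v$.

The off-diagonal entries indexed by $S$ form a coefficient vector on the complete digraph on $S$. Its support is connected by Step 2. Pull back the charts of Lemma B.1 for this digraph, of which there are at most $\binom{2p}{p}$. Their domains form an invariant open cover of $\mathcal W^*$, and each supplies coordinates $(\zeta_s)_{s\in S}$ with $\zeta_0=0$. When $p=0$, there is just one chart, $\zeta_0=0$.

For each other vertex $v$ of the auxiliary digraph, set
$$\zeta_v=-\log\sum_{s\in S}\widehat\Gamma_{vs}e^{-\zeta_s}.$$
The sum is positive by Step 2. Set $\zeta_i=-\log\sigma_i$ for inequality rows and $\zeta_o=-\log|\mathrm{val}(X)|$. Every coordinate is continuous, and the transformation rules give $\zeta(z\cdot X)=\zeta(X)-z$. This is the required atlas. Permutations of the format preserve $S$ and commute with each step, so they permute the charts. □

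### C.2 The lower bound in Theorem 6.1

The existence of a well-posed LP implies $k\le n$. It also implies $n_f\le m+k$, since otherwise the feasible set contains a line.

Set aside $p$ equalities and $p$ free variables, called the *core*. The remainder is a full format with a non-free variable. It has either no free variables and at most as many equalities as variables, or no equalities and at most $m$ free variables.

We first find an LP $Y$ in the set $\mathcal W^*$ of the remainder. Take finite lower bounds $-1$ and finite upper bounds $1$. Take equalities $x_j=0$ for distinct $j$, a row $-x_j\le1$ for each free variable, and rows $0\le1$ otherwise. Put $c_j=-1$ if only $u_j$ is finite, and $c_j=1$ otherwise. The origin is strictly feasible and each $c_jx_j$ is bounded below, so this LP is well posed. A small perturbation makes all varying coefficients nonzero, which puts it in $\mathcal U$. If its value is zero, slightly translating one variable makes it nonzero. Call the result $Y$.

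Now take $P_h$ for the complete digraph on $\{0,\dots,p\}$. Let $X(t)$ be the direct sum of $Y$ with the core problem $\min\{c^\top x:Cx=d\}$, where
$$C_{ii}=1,\qquad C_{ij}=e^{-th_{j\to i}}\ (i\ne j),\qquad d_i=e^{-th_{0\to i}},\qquad c_j=e^{-th_{j\to0}}.$$
For a vertex $\zeta$ of $P_h$, let $z$ equal $\zeta_i$ on core row $i$ and on core variable $i$, and zero elsewhere. This rescaling fixes $Y$ and the diagonal of $C$. By (4), the other core coefficients of $(tz)\cdot X(t)$ converge to the indicator of a tight tree $T$.

Write the limiting core matrix as $I+J$. Since $T$ has no consecutive arcs, the limiting data satisfy
$$J^2=0,\qquad c^\top d=0,\qquad c^\top Jd=0.$$
The core matrix is therefore invertible, and the core contributes $c^\top(I-J)d=0$ to the optimal value. The limiting LP is well posed with value $\mathrm{val}(Y)\ne0$. Its support is connected: $T$ and the diagonal join the core to $\{0,o\}$, and $Y$ joins everything else. Thus every limit lies in $\mathcal W^*$. Lemmas B.2 and 5.3 give $\kappa(\mathcal W^*)\ge\binom{2p}{p}$. □

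### C.3 Proof of Theorem 6.2

The upper bounds follow from Theorems 6.1 and 5.2. By (4) and Lemmas B.2 and 5.3, it remains to show that for every spanning tree $T$, some signing of $\mathbf 1_T$ lies in $\mathcal W^*$.

Root $T$ at $0$ and put $x_0=1$. Tails have even depth and heads have odd depth. For each head $v$, define
$$L_v(x)=\sum_{j\text{ child of }v}x_j-x_{\mathrm{parent}(v)}.$$
The parent of $o$ is a variable, so $L_o$ is linear. Consider minimizing $L_o(x)$ subject to $x\ge0$ and $L_i(x)\le0$ for all rows $i$. This LP is a signing of $\mathbf 1_T$.

The point $x_j=(n+1)^{-\mathrm{depth}(j)}$ makes every $L_v$ negative. It is thus strictly feasible with negative cost. A feasible point of nonpositive cost satisfies $L_v\le0$ for all heads, so induction on depth gives $0\le x_j\le1$. The optimal set is therefore nonempty and bounded, and the optimal value is negative. □

### C.4 Proof of Theorem 6.3

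The following family is a variant of the one by Allamigeon et al. (2018), and the min–max recursion is theirs. Use nonnegative variables $x_i,y_i$ for $0\le i\le r$, and put $\gamma_i=2^{r-i}$. Let $X(t)$ minimize $x_0$ subject to $y_0\le1$, $\ 0\le x_r+y_r$, and
$$x_i\le x_{i-1},\qquad x_i\le y_{i-1},\qquad y_i\le e^{-t\gamma_i}(x_{i-1}+y_{i-1})\qquad(1\le i\le r).$$
For each of the $2^r$ odd integers $\lambda$ with $|\lambda|<2^r$, define
$$\xi_0=\lambda,\quad\psi_0=0,\quad \xi_i=\min(\xi_{i-1},\psi_{i-1}),\quad\psi_i=\max(\xi_{i-1},\psi_{i-1})-\gamma_i.$$
The differences $D_i=\psi_i-\xi_i$ satisfy $D_i=|D_{i-1}|-\gamma_i$. By induction, $D_i$ is odd and $|D_i|<2^{r-i}$ for $i<r$. Hence $|D_{r-1}|=1$ and $D_r=0$.

Replace $x_i$ by $e^{t\xi_i}x_i$ and $y_i$ by $e^{t\psi_i}y_i$. Then divide the objective and each row by its largest absolute coefficient. This rescaling has the form $tz_\lambda$. The vectors $z_\lambda$ are distinct, as their objective coordinates are $-\lambda$.

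For $i<r$, let $(s_i,g_i)$ denote the variables $(x_i,y_i)$ if $\xi_i<\psi_i$, and $(y_i,x_i)$ otherwise. The rescaled LPs converge to the problem of minimizing $x_0$ subject to $y_0\le1$, $\ 0\le x_r+y_r$, and
$$x_i\le s_{i-1},\qquad0\le g_{i-1},\qquad y_i\le g_{i-1}\qquad(1\le i\le r).$$
Both entries of the row $0\le x_r+y_r$ survive because $D_r=0$.

The variables now form two chains, starting at $x_0$ and $y_0$. The first is attached to $o$, the second to the root, and the row $0\le x_r+y_r$ joins them. Every row meets a variable, so the support is connected. The point $x_i=y_i=2^{-i-1}$ is strictly feasible. The origin is optimal, and every optimal point has $x_0=0$ and hence lies in $[0,1]^n$. All $2^r$ limits thus belong to $\mathcal W$, and Lemma 5.3 applies. □

## D UNIFORM UNIVERSALITY

*Proof of Theorem 7.1.* Continuity and equivariance follow from those of the chart and the backbone. For approximation we use two known results.

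- On any finite set of LPs of a given size with finite optimal values, LP-GNNs approximate the minimum-norm optimal solution to any accuracy (Chen et al., 2023, Corollary 3.7). The continuous learnable maps used there may be replaced by ReLU perceptrons, by universal approximation on compact sets.
- Let a family of continuous real functions on a compact space be closed under maximum and minimum. A continuous function that the family approximates at every pair of points is a uniform limit of its members (Stone, 1948).

The set $\mathcal S'=\{z(X)\cdot X:X\in\mathcal S\}$ is compact. Its LPs are well posed with unique solutions, so $x^*$ is continuous on it. View ReLU LP-GNNs as real functions on $\mathcal S'\times\{1,\dots,n\}$. They are closed under maximum and minimum, by running two networks in parallel and combining their readouts. The two results therefore give networks converging uniformly to $x^*$ on $\mathcal S'$. Finally,
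$$F_f(X)-x^*(X)=B(X)\big(f(z(X)\cdot X)-x^*(z(X)\cdot X)\big),$$
and the continuous matrix $B(X)$ is bounded on $\mathcal S$. □
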